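\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\BT}{{\bm{\Theta}}}
\newcommand{\BD}{{\bm{\Delta}}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\popR}{R_{\ell_1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
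\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Minimax robust estimation]{The effective dimension of robust regression for time series with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider least absolute deviation (LAD) regression of a $d_2$-dimensional response on a $d_1$-dimensional covariate, based on $n$ observations of a $\beta$-mixing time series with finite $\alpha$-th moment, $\alpha\in(1,2]$. For coefficient matrices of rank at most $\kappa$ and exponential mixing, Wang, Li, Xiao, Xu and Zhang gave an excess risk bound of order $((d_1+d_2)\kappa\log^2 n/n)^{(\alpha-1)/\alpha}$ for a Catoni type estimator. We prove that, after retuning, the same estimator achieves the order $(\kappa\log n/n)^{(\alpha-1)/\alpha}$ under the same assumptions. More precisely, the rate is governed by an effective dimension which lies between $\kappa$ and $d_1$ and does not involve $d_2$. A matching lower bound determines the minimax expected excess risk up to absolute constants, for all dimensions, ranks, moment bounds, sample sizes and mixing rates. The result is applied to vector autoregression.
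\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Multivariate least absolute deviation (LAD) regression looks for a matrix $\bt$ in a given set $\BT\subseteq\R^{d_2\times d_1}$ with small risk
\[
\popR(\bt)=\E_{(\X,\Y)\sim\bm\Pi}|\Y-\bt\X|,
\]
where $|\cdot|$ is the Euclidean norm and $\bm\Pi$ is an unknown law on $\R^{d_1}\times\R^{d_2}$. Given observations $(\X_i,\Y_i)\sim\bm\Pi$, $1\le i\le n$, the classical estimator is
\begin{equation}\label{e:LAD}
\bar\bt\in\argmin_{\bt\in\BT}\frac1n\sum_{i=1}^n|\Y_i-\bt\X_i|.
\end{equation}

For heavy-tailed data, one obtains guarantees at a high confidence level by applying Catoni's truncation \cite{Catoni} to each loss. With i.i.d.\ data, a scalar response and finite variance, Zhang and Zhou \cite{ZZ} proved in this way an excess risk of order $(d_1\log n/n)^{1/2}$. Chen et al.\ \cite{CJLX} obtained $(d_1\log n/n)^{(\alpha-1)/\alpha}$ under a finite $\alpha$-th moment; see also \cite{BJL,XYYZ}, and \cite{RBE} for dependent data. The work closest to ours is that of Wang et al.\ \cite{WLXXZ}. For exponentially $\beta$-mixing data and bounded matrices of rank at most $\kappa$, their Theorem 2.7 bounds the excess risk, with probability $1-2\varepsilon$, by a multiple of
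\begin{equation}\label{e:old}
\Big(\frac{\log n}{\beta n}\big(|\log\varepsilon|+(d_1+d_2)\kappa\log n\big)\Big)^{(\alpha-1)/\alpha}.
\end{equation}
More recently, Mulumudi et al.\ \cite{MMAR} stated a bound of the same shape for conditional value-at-risk, with a pseudo-dimension in place of $(d_1+d_2)\kappa$, together with a lower bound that has one logarithm fewer.

The factor $(d_1+d_2)\kappa$ is the order of the number of free parameters of a matrix of rank $\kappa$, so it may appear unavoidable. There is also an obstacle to removing $d_2$. The vector contraction inequality \cite{Maurer} loses a factor $\sqrt{d_2}$, and for general convex Lipschitz losses empirical risk minimization can really suffer this loss \cite{SK}. We show that for the Euclidean loss the number of parameters is nevertheless the wrong measure of complexity. \textbf{Our contributions} are the following.

(i). We replace $(d_1+d_2)\kappa\log n$ in \eqref{e:old} by an effective dimension $D$; see Theorem \ref{t:main}. One may always take $D=d_1$, even without a rank constraint. If the constant may depend on the moment bounds and on the radius of $\BT$, as it does in \cite{WLXXZ}, one may take $D=\kappa$. The whole factor $(d_1+d_2)\log n$ then disappears.

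(ii). We prove that no estimator does better. Theorem \ref{t:lower} and Corollary \ref{c:minimax} give the minimax expected excess risk up to absolute constants, for every mixing rate. In particular, the remaining logarithm is necessary under exponential mixing.

(iii). We show that a min-max version of the estimator needs no moment of the response. We also show that, when the residuals have bounded $\alpha$-th moments, the estimator \eqref{e:LAD} satisfies our bound in expectation without any tuning; see Theorem \ref{t:general}.

(iv). For a $d$-dimensional VAR($p$) model, we reduce the complexity term $p^2d^2\log n$ of \cite[Theorem 4.4]{WLXXZ} to $pd$, or to $d$ with a larger moment constant.

Several ingredients of the proofs come from earlier work. Woodruff and Yasuda \cite{WY} used the Gaussian embedding of the Euclidean norm, together with a column-by-column argument, to obtain coresets whose size does not depend on the number of responses. The leave-one-out bound on leverage is used for least squares in \cite{FW,MVZ}. Replacing a union bound by an average is the PAC-Bayesian principle; this principle and min-max truncated estimators both appear in \cite{AC}. Cantor-like blocks are taken from \cite{MPR}, and averaging over a fractional cover from \cite{Janson}. The main new step is a uniform exponential inequality whose cost is of order $D$ (Lemma \ref{l:iid}), which rests on covering $\BT$ by a random ellipsoid.

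Section \ref{s:main} contains the assumptions and results. The upper bounds are proved in Section \ref{s:proof} and applied to VAR models in Section \ref{s:VAR}. The lower bound and the auxiliary lemmas are proved in the appendix.

\section{Preliminaries and Main Results}\label{s:main}

\subsection{Notation, Assumptions and Setting}

The letter $C$ denotes absolute constants, whose value may change from line to line. We write $[n]=\{1,\dots,n\}$, and $\|\W\|_\alpha=(\E|\W|^\alpha)^{1/\alpha}$ for a random vector $\W$. For a matrix, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{1,1}$ are the operator, Frobenius and entrywise $\ell_1$ norms. For two random elements,
\[
\beta(\W,\W')=\sup_A\big|\Prob_{(\W,\W')}(A)-(\Prob_\W\otimes\Prob_{\W'})(A)\big|.
\]
We observe $\Z_i=(\X_i,\Y_i)$, $i\in[n]$, and $(\X,\Y)$ denotes a generic vector with law $\bm\Pi$.

\begin{assumption}\label{a:mix}
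The sequence $(\Z_i)_{i\in\mathbb Z}$ is stationary with marginal law $\bm\Pi$, and
\[
\beta(k):=\beta\big((\Z_i)_{i\le0},(\Z_i)_{i\ge k}\big)\le b(k),\qquad k\ge1,
\]
where $b:\{0,1,\dots\}\to[0,1]$ is non-increasing and $b(0)=1$.
\end{assumption}

By the \emph{exponential case} we mean $b(k)=1\wedge B\e^{-\beta k}$ with $B\ge1$ and $0<\beta\le1$. These two normalizations can always be met by increasing $B$ and decreasing $\beta$.

\begin{assumption}\label{a:mom}
Let $\alpha\in(1,2]$ and $M,\sigma\in(0,\infty)$. We have $\|\X\|_\alpha\le M$ and one of the following:
\begin{itemize}
\item[(i)] $\|\Y-\bt\X\|_\alpha\le\sigma$ for all $\bt\in\BT$;
\item[(ii)] $\|(\bt-\bt')\X\|_\alpha\le2\sigma$ for all $\bt,\bt'\in\BT$.
\end{itemize}
\end{assumption}

Version (i) is the moment assumption of \cite{WLXXZ}. It implies version (ii), which places no condition on $\Y$.

\begin{assumption}\label{a:dim}
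There is $F\in(0,\infty)$ with $\|\bt\|_{\rm F}\le F$ on $\BT$. The number $D\ge1$ is such that some linear subspace $V\subseteq\R^{d_1}$ satisfies
\[
\dim V\le D\qquad\text{and}\qquad F\,\|\dist(\X,V)\|_\alpha\le\sigma\sqrt D.
\]
\end{assumption}

We call such a $D$ an \emph{effective dimension}. For bounded $\BT$ this is a definition rather than a restriction: the choices $V=\R^{d_1}$ and $V=\{\mathbf 0\}$ show that
\begin{equation}\label{e:twoD}
D=d_1\qquad\text{and}\qquad D=1\vee\frac{F^2M^2}{\sigma^2}
\end{equation}
are always admissible. The parameter sets of \cite{WLXXZ} are the subsets of
\[
\BT(\kappa,R)=\{\bt:\rank(\bt)\le\kappa,\ \|\bt\|_{\rm op}\le R\},\qquad \kappa\in[d_1\wedge d_2],\quad R>0,
\]
for which we may take $F=\sqrt\kappa R$.

The excess risk of a matrix $\bt$ is
\[
\cE(\bt)=\sup_{\bt'\in\BT}\E\big[|\Y-\bt\X|-|\Y-\bt'\X|\big].
\]
It equals $\popR(\bt)-\inf_\BT\popR$ when $\E|\Y|<\infty$. Throughout, minimizers are assumed to exist and are chosen measurably. This is automatic if $\BT$ is compact and the truncation function is continuous.

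The effect of dependence is described by
\begin{equation}\label{e:rate}
\delta_n(u)=\min_{q\in\{0,1,\dots\}}\max\Big\{\frac{uq}{n},\,b(q)\Big\},\qquad u\ge1.
\end{equation}
This function is non-decreasing in $u$ and takes values in $(0,1]$. For independent data it equals $1\wedge(u/n)$. For $b(k)=(1+k)^{-r}$ and $u\le n$ it is of order $(u/n)^{r/(r+1)}$. In the exponential case, if $x=u/(\beta n)\le1$ and $\Lambda=\log(\e B/x)$, then
\begin{equation}\label{e:rateexp}
1\wedge\frac{x\Lambda}{2}\le\delta_n(u)\le2x\Lambda .
\end{equation}
The upper bound follows by taking $q=\lceil\Lambda/\beta\rceil$. For the lower bound, either $q\ge\Lambda/(2\beta)$, in which case $uq/n\ge x\Lambda/2$, or $B\e^{-\beta q}\ge x\e^{\Lambda/2-1}\ge x\Lambda/2$.

\subsection{Necessity of the Effective Dimension}

We first state what no method can improve on. Let $\BT=\BT(\kappa,R)$, $M\in(0,\infty)$ and $\sigma\in(0,\infty]$. Denote by $\mathcal P$ the class of all processes satisfying Assumptions \ref{a:mix} and \ref{a:mom}(i), where $\sigma=\infty$ means that $\Y$ is unrestricted. Put
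\begin{equation}\label{e:Dstar}
\sigma_*=\sigma\wedge RM,\qquad D_*=d_1\wedge\frac{\kappa R^2M^2}{\sigma_*^2}\in[\kappa,d_1].
\end{equation}

\begin{theorem}\label{t:lower}
Let $n\ge1$ and $\varepsilon\in(0,1/4]$. For every estimator $\tilde\bt$ with values in $\R^{d_2\times d_1}$, possibly randomized, there is a process in $\mathcal P$ for which
\[
\Prob\Big(\cE(\tilde\bt)\ge\frac{\sigma_*}{64}\,\delta_n\big(D_*+\log(3/\varepsilon)\big)^{(\alpha-1)/\alpha}\Big)\ge\varepsilon .
\]
\end{theorem}

The proof is given in Appendix \ref{s:lower}.

\subsection{Truncated Estimation and Main Result}

As in \cite{WLXXZ}, let $\psi_\alpha$ be a non-decreasing function with
\begin{equation}\label{e:psi}
-\log\Big(1-r+\frac{|r|^\alpha}{\alpha}\Big)\le\psi_\alpha(r)\le\log\Big(1+r+\frac{|r|^\alpha}{\alpha}\Big),
\end{equation}
and for $\lambda>0$ and $\gamma\ge0$ let
\begin{equation}\label{e:est}
\hat\bt\in\argmin_{\bt\in\BT}\Big\{\frac1{n\lambda}\sum_{i=1}^n\psi_\alpha\big(\lambda|\Y_i-\bt\X_i|\big)+\gamma\|\bt\|_{1,1}\Big\}.
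\end{equation}
Only the values of $\psi_\alpha$ on $[0,\infty)$ matter. One admissible choice follows the left side of \eqref{e:psi} on $[0,1]$ and is constant afterwards; it satisfies $\psi_\alpha\le\log\alpha<1$.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:mix} (exponential case), \ref{a:mom}(i) and \ref{a:dim} hold, with $D\le\beta n$. Fix $\bt^*\in\BT$ and $\varepsilon\in(0,1)$, and set
\begin{equation}\label{e:delta}
\delta=\frac1{\beta n}\Big(D\log\frac{\e B\beta n}{D}+L\log\frac3\varepsilon\Big),\qquad
L=\begin{cases}\log(\e B\beta n)&\text{if }\psi_\alpha\le1,\\ \log(3Bn/\varepsilon)&\text{otherwise.}\end{cases}
\end{equation}
Then, for each $\lambda>0$ and $\gamma\ge0$, with probability at least $1-\varepsilon$,
\begin{equation}\label{e:main}
\popR(\hat\bt)-\popR(\bt^*)\le C\Big(\lambda^{\alpha-1}\sigma^\alpha+\frac\delta\lambda\Big)+\gamma\|\bt^*\|_{1,1}.
\end{equation}
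In particular, if $\lambda=\delta^{1/\alpha}/\sigma$ and $\gamma=0$, then with probability at least $1-\varepsilon$,
\begin{equation}\label{e:main2}
\cE(\hat\bt)\le C\sigma\,\delta^{(\alpha-1)/\alpha}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with \eqref{e:old}]\label{r:compare}
Let $\BT\subseteq\BT(\kappa,R)$. If $\sigma$ is replaced by $\sigma\vee RM$, then $D=\kappa$ is admissible by \eqref{e:twoD}. With $\lambda=\delta^{1/\alpha}$ and $\gamma=0$, a choice that requires no knowledge of $\sigma$ or $M$, inequality \eqref{e:main} gives
\[
\cE(\hat\bt)\le C\big(1+\sigma^\alpha+R^\alpha M^\alpha\big)\Big(\frac{L}{\beta n}\Big(\log\frac3\varepsilon+\kappa\Big)\Big)^{(\alpha-1)/\alpha}.
\]
The constant in front of \eqref{e:old} depends on the same quantities $\sigma,R,M$. If $M$ grows with the dimension while $\sigma$ does not, one can use \eqref{e:main2} with $D=d_1$, which involves neither $M$ nor $R$.

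The matrix $\bt^*$ in \eqref{e:main} may be the penalized population minimizer used in \cite{WLXXZ}. Since $\|\bt^*\|_{1,1}\le\sqrt{d_1d_2}F$, any $\gamma\le\sigma\delta^{(\alpha-1)/\alpha}/(\sqrt{d_1d_2}F)$ preserves \eqref{e:main2}.

Finally, \eqref{e:old} is stated in \cite{WLXXZ} under the condition
\[
\frac{\beta}{n(2\log n-\beta)}\le\frac{\varepsilon}{2B}\Big(\frac{2\log n}{R\beta n}\Big)^{(d_1+d_2)\kappa}.
\]
Once $2\log n\le R\beta n$, this forces $\varepsilon\ge B\beta/(n\log n)$, and in that range both values of $L$ are of order $\log n$. Moreover, since $(d_1+d_2)\kappa\ge2$, the condition fails for all large $n$. Theorem \ref{t:main} requires only $D\le\beta n$.
\end{remark}

To dispense with moments of $\Y$, we truncate differences of losses, following \cite{AC}. With $\chi(r)=(-1)\vee(r\wedge1)$, let
\begin{equation}\label{e:minmax}
\check\bt\in\argmin_{\bt\in\BT}\ \sup_{\bt'\in\BT}\ \sum_{i=1}^n\chi\big(\lambda|\Y_i-\bt\X_i|-\lambda|\Y_i-\bt'\X_i|\big).
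\end{equation}

\begin{theorem}\label{t:general}
Let Assumptions \ref{a:mix} and \ref{a:dim} hold, with arbitrary $b$ and $n\ge1$.
\begin{itemize}
\item[(a)] Under Assumption \ref{a:mom}(i), with $\lambda=\delta_n(D)^{1/\alpha}/\sigma$ and $\gamma=0$,
\begin{equation}\label{e:mean}
\E\,\cE(\hat\bt)\le C\sigma\,\delta_n(D)^{(\alpha-1)/\alpha}.
\end{equation}
The untruncated estimator $\bar\bt$ satisfies the same bound.
\item[(b)] Under Assumption \ref{a:mom}(ii), with the same $\lambda$, the estimator $\check\bt$ satisfies \eqref{e:mean}. In the exponential case with $D\le\beta n$, define $\delta$ by \eqref{e:delta} with $L=\log(\e B\beta n)$, and take $\lambda=\delta^{1/\alpha}/\sigma$. Then $\check\bt$ satisfies \eqref{e:main2} with probability at least $1-\varepsilon$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:minimax}
For $\BT=\BT(\kappa,R)$ and all $n,d_1,d_2,\kappa,R,\alpha,M,\sigma$ and $b$,
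\[
\frac{\sigma_*}{256}\,\delta_n(D_*)^{(\alpha-1)/\alpha}\le\inf_{\tilde\bt}\sup_{\mathcal P}\E\,\cE(\tilde\bt)\le C\sigma_*\,\delta_n(D_*)^{(\alpha-1)/\alpha}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{t:lower} with $\varepsilon=1/4$. Every process in $\mathcal P$ satisfies Assumptions \ref{a:mom}(ii) and \ref{a:dim} with $(\sigma_*,D_*)$ in place of $(\sigma,D)$. The upper bound therefore follows from Theorem \ref{t:general}(b).
\end{proof}

When $\sigma\le RM$, the minimax rate is also attained by $\hat\bt$ and by $\bar\bt$. This is consistent with the example in \cite[Section 2.2]{WLXXZ}, which shows only that the excess risk of $\bar\bt$ can reach $n^{-1/2}$ with constant probability.

\begin{remark}[The confidence level]
Let $t=\log(3/\varepsilon)$ and $L=\log(\e B\beta n)$. Suppose that $D+t\le\beta n$ and $t\le(\beta n)^{1-c}$ for some $c\in(0,1)$. Then $L\le c^{-1}\log(\e B\beta n/t)$. As $u\mapsto u\log(\e B\beta n/u)$ increases on $(0,\beta n]$, inequality \eqref{e:rateexp} gives $1\wedge\delta\le2(1+c^{-1})\delta_n(D+t)$. In this range the deviation bounds match Theorem \ref{t:lower}. We do not claim optimality for smaller $\varepsilon$.
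\end{remark}

\section{Proofs of Theorems \ref{t:main} and \ref{t:general}}\label{s:proof}

\subsection{The Strategy of the Proof}

Fix $\bt^*\in\BT$ and $\lambda>0$. Write $Pf=\int f\,\mathrm d\bm\Pi$ and $P_nf=n^{-1}\sum_{i\le n}f(\Z_i)$. For $\z=(\x,\y)$, put
\[
a_\bt(\z)=\lambda|\y-\bt\x|,\qquad\BD_\bt=\lambda(\bt-\bt^*),\qquad v=(2\lambda\sigma)^\alpha .
\]
For $r\ge0$, let $h(r)=(r\wedge1)-(r\wedge1)^\alpha/\alpha$. This function is $1$-Lipschitz, takes values in $[0,1/2]$, and satisfies
\begin{equation}\label{e:h}
r-r^\alpha/\alpha\le h(r)\le r\wedge\psi_\alpha(r).
\end{equation}
The first inequality holds because $r-r^\alpha/\alpha$ is largest at $r=1$. The bound $h\le\psi_\alpha$ follows from \eqref{e:psi}, from $-\log(1-x)\ge x$ and from the monotonicity of $\psi_\alpha$. The argument has three steps.

(i) \underline{Reduction to a bounded class}. Let
\[
f_\bt=h(a_\bt)-h(a_{\bt^*}),\qquad g_*=\psi_\alpha(a_{\bt^*})-h(a_{\bt^*})\ge0 .
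\]
Under Assumption \ref{a:mom}(i), \eqref{e:h} gives $Pf_\bt\ge\lambda(\popR(\bt)-\popR(\bt^*))-v$ for all $\bt\in\BT$. By \eqref{e:h} and \eqref{e:est}, we have $P_nf_{\hat\bt}\le P_ng_*+\lambda\gamma\|\bt^*\|_{1,1}$. Hence
\begin{equation}\label{e:decomp}
\lambda\big(\popR(\hat\bt)-\popR(\bt^*)\big)\le v+\sup_{\bt\in\BT}(P-P_n)f_\bt+P_ng_*+\lambda\gamma\|\bt^*\|_{1,1}.
\end{equation}

For the estimator $\check\bt$ we use $f_\bt=\chi(a_\bt-a_{\bt^*})$ instead. In both cases $f_{\bt^*}=0$, and $f_\bt(\z)=\varphi_\z(a_\bt(\z))$ for a $1$-Lipschitz function $\varphi_\z$ not depending on $\bt$. Also, under Assumption \ref{a:mom}(ii),
\begin{equation}\label{e:var}
|f_\bt(\z)|\le1\wedge|\BD_\bt\x|,\qquad\E\big[1\wedge|\BD_\bt\X|^2\big]\le\E|\BD_\bt\X|^\alpha\le v .
\end{equation}
In either case we write $\cF=\{Pf_\bt-f_\bt:\bt\in\BT\}$. By continuity in $\bt$, suprema over $\cF$ can be taken over a countable set.

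(ii) \underline{Independent data}. We bound the exponential moment of the supremum over $\cF$ without using a net. On an ellipsoid, a Gaussian projection removes $d_2$ (Lemma \ref{l:contr}). A single random ellipsoid captures each given $\bt$ with probability at least $\e^{-3D}$ (Lemma \ref{l:ell}). Averaging over this ellipsoid gives Lemma \ref{l:iid}.

(iii) \underline{Dependent data}. We couple the sample with independent variables once for the whole class. The coupling error is therefore never multiplied by a covering number.

\subsection{The Block Technique}

Let $\cG$ be a countable class of functions, and let $\widetilde\Z_1,\widetilde\Z_2,\dots$ be i.i.d.\ with law $\bm\Pi$. For a constant $K\ge1$, consider the condition
\begin{equation}\label{e:H}
\log\E\exp\Big\{\frac12\sup_{g\in\cG}\sum_{i=1}^kg(\widetilde\Z_i)\Big\}\le\frac K2(kv+D)\qquad\text{for all }k\ge1.
\end{equation}

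\begin{lemma}\label{l:block}
Let Assumption \ref{a:mix} and \eqref{e:H} hold.
\begin{itemize}
\item[(a)] If $|g|\le2$ for all $g\in\cG$, then $\E\sup_{g\in\cG}P_ng\le CK(v+\delta_n(D))$.
\item[(b)] If in addition we are in the exponential case and $1\le D\le\beta n$, then for each $t>0$, with probability at least $1-\e^{-t}$,
\[
\sup_{g\in\cG}P_ng\le CK\Big(v+\frac{D\log(\e B\beta n/D)+t\log(\e B\beta n)}{\beta n}\Big).
\]
\item[(c)] In the exponential case, suppose that \eqref{e:H} holds with $0$ in place of $D$. Then, even if $\cG$ is unbounded, with probability at least $1-2\varepsilon/3$,
\[
\sup_{g\in\cG}P_ng\le Kv+\frac{4\log(3Bn/\varepsilon)\log(3/\varepsilon)}{\beta n}.
\]
\end{itemize}
\end{lemma}

\subsection{Auxiliary Lemmas}

Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

\begin{lemma}\label{l:contr}
Let $\A\in\R^{d_1\times d_1}$ be positive definite, and let $\mathcal D$ be a non-empty set of $d_2\times d_1$ matrices satisfying $\tr(\BD\A\BD^\T)\le r^2$. For any $\x_i\in\R^{d_1}$, $\w_i\in\R^{d_2}$ and $1$-Lipschitz functions $\varphi_i$,
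\[
\E\sup_{\BD\in\mathcal D}\sum_{i=1}^k\xi_i\varphi_i\big(|\w_i-\BD\x_i|\big)\le r\Big(\frac\pi2\sum_{i=1}^k\x_i^\T\A^{-1}\x_i\Big)^{1/2}.
\]
\end{lemma}

For a positive definite matrix $\A$, define
\[
\nu(\A)=\int\big(1\wedge\x^\T\A^{-1}\x\big)\,\mathrm d\bm\Pi,\qquad
\BT_\A=\big\{\bt\in\BT:\tr(\BD_\bt\A\BD_\bt^\T)<12D\big\}.
\]

\begin{lemma}\label{l:ell}
Let Assumptions \ref{a:mom}(ii) and \ref{a:dim} hold, and let $v\le1/2$. There is a random positive definite matrix $\A$ such that, for every $\bt\in\BT$,
\[
\Prob\big(\bt\in\BT_\A,\ \nu(\A)\le28v\big)\ge\e^{-3D}.
\]
\end{lemma}

\begin{lemma}\label{l:iid}
Under Assumptions \ref{a:mom}(ii) and \ref{a:dim}, the class $\cF$ satisfies \eqref{e:H} with an absolute constant $K$.
\end{lemma}

Appendix \ref{s:lemmas} contains the proofs of Lemmas \ref{l:block}--\ref{l:iid}.

\subsection{Proofs of the Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
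Let $t=\log(3/\varepsilon)$, and note that $L\ge\log(\e B\beta n)$ in both cases. The functions in $\cF$ are bounded by $2$. By Lemmas \ref{l:iid} and \ref{l:block}(b), with probability at least $1-\varepsilon/3$,
\begin{equation}\label{e:unif}
\sup_{\bt\in\BT}(P-P_n)f_\bt\le C(v+\delta).
\end{equation}

Next, $\psi_\alpha(r)-h(r)\le2\log(1+2r^\alpha)$ for all $r\ge0$. Indeed, for $r\le1$ the left side is at most $2r^\alpha$, and $x\le\log(1+2x)$ on $[0,1]$. For $r>1$ it is at most $\log(1+2r^\alpha)$ by \eqref{e:psi}. Thus $P\e^{g_*/2}\le1+2v$, so the class $\{g_*\}$ satisfies \eqref{e:H} with $K=4$ and with $0$ in place of $D$.

If $\psi_\alpha\le1$, then $0\le g_*\le1$ and we apply Lemma \ref{l:block}(b). Otherwise we apply Lemma \ref{l:block}(c). In both cases $P_ng_*\le C(v+\delta)$ with probability at least $1-2\varepsilon/3$. Inserting this and \eqref{e:unif} in \eqref{e:decomp}, and using $v\le4\lambda^\alpha\sigma^\alpha$, we obtain \eqref{e:main}. Taking for $\bt^*$ a minimizer of $\popR$ gives \eqref{e:main2}.
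\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:general}}]
Choose $\bt^*$ with $\cE(\bt^*)=0$, and let $S_n=\sup_\bt(P-P_n)f_\bt$. For $\lambda=\delta_n(D)^{1/\alpha}/\sigma$ we have $v\le4\delta_n(D)$. Lemmas \ref{l:iid} and \ref{l:block}(a) then give
\begin{equation}\label{e:ES}
\E S_n\le C\delta_n(D).
\end{equation}

(a) The preceding proof shows that $g_*\le4a_{\bt^*}^\alpha$, so $Pg_*\le4v$. Taking expectations in \eqref{e:decomp} gives \eqref{e:mean}. The derivation of \eqref{e:decomp} used only \eqref{e:h}, which remains true when $\psi_\alpha(r)$ is replaced by $r$. So \eqref{e:decomp} also holds for $\bar\bt$, with $g_*=a_{\bt^*}-h(a_{\bt^*})\le a_{\bt^*}^\alpha$, and the same bound follows. Here $\lambda$ enters only the proof.

(b) Now $f_\bt=\chi(a_\bt-a_{\bt^*})$. Since $|\chi(r)-r|\le|r|^\alpha$, inequality \eqref{e:var} gives $|Pf_\bt-\lambda\cE(\bt)|\le v$. In particular $Pf_\bt\ge-v$ on $\BT$. As $\chi$ is odd, \eqref{e:minmax} yields
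\[
P_nf_{\check\bt}\le\sup_{\bt'}P_n\chi(a_{\check\bt}-a_{\bt'})\le\sup_{\bt'}P_n\chi(a_{\bt^*}-a_{\bt'})=\sup_{\bt'}(-P_nf_{\bt'})\le S_n+v .
\]
Therefore $\lambda\cE(\check\bt)\le2S_n+2v$, for every $\lambda>0$. The two claims follow from \eqref{e:ES} and from \eqref{e:unif}, whose proof applies to the present $f_\bt$ with $L=\log(\e B\beta n)$.
\end{proof}

\begin{remark}
The upper bounds also hold for the quantile losses $\ell(\w)=(|\w|+\langle\bm\tau,\w\rangle)/2$ with $|\bm\tau|\le1$. Outside Lemma \ref{l:contr}, we use only that the loss is $1$-Lipschitz, positively homogeneous and between $0$ and $|\w|$. In the proof of that lemma, the additional linear term is at most $r(\sum_i\x_i^\T\A^{-1}\x_i)^{1/2}$ by the Cauchy--Schwarz inequality. We make no claim for arbitrary Lipschitz losses; compare \cite{SK}.
\end{remark}

\section{Application to High-Dimensional Vector Autoregression}\label{s:VAR}

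Let $\W_t\in\R^d$ be the stationary solution of
\[
\W_t=\bm\Phi_1\W_{t-1}+\dots+\bm\Phi_p\W_{t-p}+\bm\zeta_t,
\]
and put $\X_t=(\W_{t-1},\dots,\W_{t-p})\in\R^{pd}$ and $\Y_t=\W_t$. Then $\X_{t+1}=\bm\Psi\X_t+(\bm\zeta_t,\mathbf0,\dots,\mathbf0)$, where $\bm\Psi$ is the companion matrix.

\begin{assumption}\label{a:VAR}
The $\bm\zeta_t$ are i.i.d.\ with finite $\alpha$-th moment. They have a density $g_0$ with $\int|g_0(\x-\y)-g_0(\x)|\,\mathrm d\x\le K_0|\y|$ for some $K_0$ and all $\y$. The spectral radius of $\bm\Psi$ is smaller than some $\rho\in[\e^{-1},1)$.
\end{assumption}

The following mixing property is classical \cite{PT}. A short proof is included in Appendix \ref{s:VARmix}.

\begin{lemma}\label{l:VAR}
Under Assumption \ref{a:VAR}, there is $B\ge1$, depending on the model and on $\rho$, such that $(\X_t,\Y_t)$ satisfies $\beta(k)\le B\rho^k$ for all $k\ge1$.
\end{lemma}

\begin{theorem}\label{t:VAR}
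Let Assumption \ref{a:VAR} hold, let $\BT\subseteq\{\bt\in\R^{d\times pd}:\|\bt\|_{\rm op}\le R\}$, and let $n|\log\rho|\ge pd$. Put $\sigma_0=\sup_{\bt\in\BT}\|\Y_1-\bt\X_1\|_\alpha$, and let
\[
(D,\sigma)=(pd,\sigma_0)\qquad\text{or}\qquad(D,\sigma)=\big(d,\ \sigma_0\vee R\|\X_1\|_\alpha\big).
\]
Tune \eqref{e:est} as in \eqref{e:main2}, with $\beta=|\log\rho|$. Then, with probability at least $1-\varepsilon$,
\[
\cE(\hat\bt)\le C\sigma\Big(\frac{\log(3Bn/\varepsilon)}{n|\log\rho|}\Big(D+\log\frac3\varepsilon\Big)\Big)^{(\alpha-1)/\alpha}.
\]
\end{theorem}

\begin{proof}
We have $\|\X_1\|_\alpha\le\|\bm\zeta_1\|_\alpha\sum_{j\ge0}\|\bm\Psi^j\|_{\rm op}<\infty$, so Assumption \ref{a:mom}(i) holds. Both pairs $(D,\sigma)$ are admissible by \eqref{e:twoD} with $F=\sqrt dR$. Now apply Lemma \ref{l:VAR} and Theorem \ref{t:main}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

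We use a hypercube of noiseless models, in the manner of Assouad's method. The covariate vanishes except during rare bursts, and each burst reveals one column of the coefficient matrix.

Let $t=\log(3/\varepsilon)$, $u=D_*+t$ and $\delta=\delta_n(u)$. Let $q$ be the least positive integer with $b(q)\le uq/n$. Then $q\le n$, and evaluating \eqref{e:rate} at $q$ and at $q-1$ gives
\begin{equation}\label{e:q}
\delta\le uq/n,\qquad\delta\le b(q-1).
\end{equation}
Put
\[
k=\kappa\lfloor D_*/\kappa\rfloor\in[D_*/2,D_*],\qquad r=R\sqrt{\kappa/k},\qquad\eta=\frac{\delta}{32q}.
\]

\emph{Step 1: the models.} Let $(\be_j)$ and $(\be'_j)$ be the standard bases of $\R^{d_1}$ and $\R^{d_2}$, and let $\be_0=\mathbf0$. Choose a map $\iota:[k]\to[\kappa]$ taking each value $k/\kappa$ times. For $\omega\in\{\pm1\}^k$, define
\[
\bt_\omega=r\sum_{j=1}^k\omega_j\,\be'_{\iota(j)}\be_j^\T .
\]
This matrix has $\kappa$ non-zero rows, which are orthogonal and of length $R$. Hence $\bt_\omega\in\BT(\kappa,R)$.

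Let $(T_i)_{i\in\mathbb Z}$ be i.i.d.\ marks with $\Prob(T_i=j)=\eta/k$ for $j\in[k]$ and $\Prob(T_i=0)=1-\eta$. Let $J_i$ be the last non-zero term of $T_{i-q+1},\dots,T_i$, with $J_i=0$ if there is none. Then $\Prob(J_i=j)=\pi_0/k$ for $j\in[k]$, where
\[
\pi_0=1-(1-\eta)^q\ge q\eta/2=\delta/64 .
\]
With $a=\sigma_*/(2r\pi_0^{1/\alpha})$, define the stationary process $\X_i=a\be_{J_i}$, $\Y_i=\bt_\omega\X_i$.

\emph{Step 2: the models belong to $\mathcal P$.} By \eqref{e:Dstar}, $\|\X\|_\alpha=\sigma_*\sqrt{k/\kappa}/(2R)\le M$. For $\bt\in\BT(\kappa,R)$, Jensen's inequality gives
\[
\E|\bt\X|^\alpha=\frac{a^\alpha\pi_0}{k}\sum_{j=1}^k|\bt\be_j|^\alpha\le a^\alpha\pi_0\Big(\frac{\|\bt\|_{\rm F}^2}{k}\Big)^{\alpha/2}\le\Big(\frac{\sigma_*}2\Big)^\alpha .
\]
Thus $\|\Y-\bt\X\|_\alpha\le\sigma_*\le\sigma$.

For $l\ge q$ we have $\beta(l)=0$. For $1\le l<q$, recompute $(J_i)_{i\ge l}$ after setting all marks $T_i$ with $i\le0$ to zero. The new sequence is independent of $(J_i)_{i\le0}$, and it differs from the old one with probability at most $q\eta$. By the triangle inequality and \eqref{e:q},
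\[
\beta(l)\le2q\eta\le\delta\le b(q-1)\le b(l).
\]

\emph{Step 3: many columns are not observed.} The sample involves the marks $T_{2-q},\dots,T_n$, of which there are at most $2n$. Let $H$ be the set of $j\in[k]$ that do not occur among them. By \eqref{e:q}, $2n\eta\le u/16$.

If $t\le D_*$, then $u\le4k$. The expected number of non-zero marks is then at most $k/4$, and Markov's inequality gives $\Prob(|H|\ge k/2)\ge1/2$. If $t>D_*$, all these marks vanish with probability at least $(1-\eta)^{2n}\ge\e^{-4n\eta}\ge\e^{-t/4}$. As $\varepsilon\le1/4$, in both cases
\[
\Prob(|H|\ge k/2)\ge\tfrac12\wedge(\varepsilon/3)^{1/4}\ge2\varepsilon .
\]

\emph{Step 4: conclusion.} Draw $\omega$ uniformly and independently of the marks. Given the marks, the sample and the randomness of the estimator, the signs $(\omega_j)_{j\in H}$ are independent and uniform. With conditional probability at least $1/2$, at least half of the $j\in H$ therefore satisfy $\omega_j\langle\tilde\bt\be_j,\be'_{\iota(j)}\rangle\le0$. Each such $j$ has $|(\tilde\bt-\bt_\omega)\be_j|\ge r$. So, with probability at least $\varepsilon$,
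\[
\cE(\tilde\bt)=\frac{a\pi_0}{k}\sum_{j=1}^k|(\tilde\bt-\bt_\omega)\be_j|\ge\frac{a\pi_0r}{4}=\frac{\sigma_*}8\pi_0^{(\alpha-1)/\alpha}\ge\frac{\sigma_*}{64}\delta^{(\alpha-1)/\alpha}.
\]
This probability is an average over $\omega$, so some fixed $\omega$ has the required property. \qed

\section{Auxiliary Results from the Literature}

\begin{lemma}[{\cite{Berbee}; see also \cite{Viennet}}]\label{l:berbee}
Let $\W_1,\dots,\W_k$ be random vectors. On an enlarged probability space there are independent vectors $\widetilde\W_1=\W_1,\widetilde\W_2,\dots,\widetilde\W_k$ such that $\widetilde\W_j$ has the law of $\W_j$ and
\[
\Prob(\widetilde\W_j\ne\W_j)\le\beta\big((\W_1,\dots,\W_{j-1}),\W_j\big),\qquad 2\le j\le k.
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 5]{MZ}}]\label{l:MZ}
Let $c,G_i,H_i$ be real functions on a set $\mathcal T$, with $|G_i(s)-G_i(s')|\le|H_i(s)-H_i(s')|$ for all $s,s'\in\mathcal T$ and $i\in[k]$. Then
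\[
\E\sup_{s\in\mathcal T}\Big\{c(s)+\sum_{i=1}^k\xi_iG_i(s)\Big\}\le\E\sup_{s\in\mathcal T}\Big\{c(s)+\sum_{i=1}^k\xi_iH_i(s)\Big\}.
\]
\end{lemma}

\begin{lemma}[{\cite{Bousquet}, \cite[Theorem 12.5]{BLM}}]\label{l:bousquet}
Let $\cG$ be a countable class with $Pg=0$, $|g|\le1$ and $Pg^2\le w$ for all $g\in\cG$. Let $S=\sup_{g\in\cG}\sum_{i\le k}g(\widetilde\Z_i)$. Then, for $s\ge0$,
\[
\log\E\e^{s(S-\E S)}\le(kw+2\E S)(\e^s-1-s).
\]
\end{lemma}

\section{$\beta$-mixing of the VAR($p$) Model}\label{s:VARmix}

\begin{proof}[\textbf{Proof of Lemma \ref{l:VAR}}]
Let $Q$ be the kernel of the Markov chain $(\X_t)$. We have $\X_{t+p}=\bm\Psi^p\X_t+\mathbf H(\bm\zeta_{t+p-1},\dots,\bm\zeta_t)$, where $\mathbf H$ is block triangular with identity diagonal blocks, and hence invertible. The condition on $g_0$ then gives $\|Q^p(\x,\cdot)-Q^p(\x',\cdot)\|_{\rm TV}\le K_1|\x-\x'|$ for some $K_1$. Let $k>p$. Driving two chains by the same noise for the first $k-1-p$ steps, we get
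\[
\|Q^{k-1}(\x,\cdot)-Q^{k-1}(\x',\cdot)\|_{\rm TV}\le K_1\|\bm\Psi^{k-1-p}\|_{\rm op}|\x-\x'|.
\]
The vector $(\X_t,\Y_t)$ is a function of $(\X_t,\X_{t+1})$. By the Markov property, $\beta(k)$ is at most the average of the left side over independent stationary $\x,\x'$. So $\beta(k)\le2K_1\|\bm\Psi^{k-1-p}\|_{\rm op}\E|\X_1|$. Finally, $\sup_j\rho^{-j}\|\bm\Psi^j\|_{\rm op}<\infty$ by the spectral radius formula, and enlarging $B$ covers $k\le p$.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}\label{s:lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{l:block}}]
For a finite set $I\subset\mathbb Z$, let $U(I)=\sup_{g\in\cG}\sum_{i\in I}g(\Z_i)$. Given a coupling of $(\Z_i)_{i\in I}$ with i.i.d.\ variables $(\widetilde\Z_i)_{i\in I}$, define $\widetilde U(I)$ in the same way, and let $N(I)=\#\{i\in I:\widetilde\Z_i\ne\Z_i\}$. By \eqref{e:H} and Jensen's inequality,
\begin{equation}\label{e:Hs}
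\E\widetilde U(I)\le K(|I|v+D),\qquad\log\E\e^{s\widetilde U(I)}\le sK(|I|v+D)\quad\text{for }0<s\le\tfrac12 .
\end{equation}
In cases (a) and (b) we also have $U(I)\le\widetilde U(I)+4N(I)$.

\emph{Part (a).} Let $q\ge1$, and split $[n]$ into its residue classes $I_1,\dots,I_q$ modulo $q$. Lemma \ref{l:berbee} provides couplings with $\E N(I_j)\le|I_j|b(q)$. Hence
\[
\E U([n])\le\sum_{j=1}^q\E U(I_j)\le K(nv+qD)+4nb(q).
\]
Now minimize over $q$. The value $q=0$ in \eqref{e:rate} is covered by the bound $U([n])\le2n$.

\emph{Part (c).} Use the same couplings with $q=\lceil\beta^{-1}\log(3Bn/\varepsilon)\rceil$. All $N(I_j)$ vanish with probability at least $1-nb(q)\ge1-\varepsilon/3$. By convexity of the exponential,
\[
\E\exp\Big\{\frac1{2q}\sum_{j=1}^q\big(\widetilde U(I_j)-K|I_j|v\big)\Big\}\le1 .
\]
So $\sum_j\widetilde U(I_j)\le Knv+2q\log(3/\varepsilon)$ with probability at least $1-\varepsilon/3$. Since $q\le2\beta^{-1}\log(3Bn/\varepsilon)$, the claim follows.

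\emph{Part (b).} Let $s=t/(D+t)$ and $\Lambda=\log(\e B\beta n/D)\ge1$. Starting from $\cK_0=\{0\}$ and $l_0=0$, define for $j\ge1$
\[
q_j=\Big\lceil\frac{\Lambda+j+s2^j}{\beta}\Big\rceil,\qquad\cK_j=\cK_{j-1}\cup(\cK_{j-1}+l_{j-1}+q_j),\qquad l_j=2l_{j-1}+q_j .
\]
Then $|\cK_j|=2^j$ and $\max\cK_j=l_j=\sum_{i\le j}2^{j-i}q_i$. Consequently
\begin{equation}\label{e:length}
(2^j-1)/\beta\le l_j\le2^j(4\Lambda+sj)/\beta .
\end{equation}
Let $J$ be the first index with $l_J\ge n$. Since $l_{J-1}<n$ and $\beta n\ge1$, we have $2^J\le4\beta n$ and $J\le2\log(\e\beta n)$.

We construct couplings on $\cK_j$ by induction and bound $m_j=\E\e^{sN(\cK_j)}$, starting from $m_0=1$. By Lemma \ref{l:berbee}, the data on the right half of $\cK_j$ can be replaced by a copy which is independent of the left half, and which differs from the original with probability at most $b(q_j)$. By stationarity, the coupling of level $j-1$ can be applied to the left half and to this copy, with independent randomization. The output is i.i.d., and the two numbers of changes $N',N''$ are independent.

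If the copy equals the original, then $N(\cK_j)=N'+N''$. Otherwise
\[
\e^{sN(\cK_j)}\le\e^{s2^j}\le\e^{s(N'+N'')}+\e^{s2^j}-1 .
\]
Using $1-\e^{-x}\le x$, we obtain
\[
m_j\le m_{j-1}^2+B\e^{-\beta q_j}\big(\e^{s2^j}-1\big)\le m_{j-1}^2+\frac{sD}{\e\beta n}2^j\e^{-j}.
\]
As $m_{j-1}\ge1$, this gives $2^{-j}\log m_j\le2^{-(j-1)}\log m_{j-1}+sD\e^{-j}/(\e\beta n)$. Summing over $j$,
\[
\log m_J\le\frac{2^JsD}{\e(\e-1)\beta n}\le sD .
\]

Now let $I_u=(\cK_J+u)\cap[n]$ for $u=1-l_J,\dots,n$. There are at most $2l_J$ such indices $u$, and each $i\in[n]$ belongs to $I_u$ for exactly $2^J$ of them. Hence
\begin{equation}\label{e:cover}
2^JU([n])\le\sum_uU(I_u),\qquad\sum_u|I_u|=2^Jn .
\end{equation}
Translate the coupling above and restrict it to $I_u$. By the Cauchy--Schwarz inequality and \eqref{e:Hs},
\[
\E\e^{sU(I_u)/8}\le\big(\E\e^{s\widetilde U(I_u)/4}\big)^{1/2}m_J^{1/2}\le\exp\Big\{\frac s8\big(K|I_u|v+(K+4)D\big)\Big\}.
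\]
Let $\overline W$ be the average over $u$ of $U(I_u)-K|I_u|v-(K+4)D$. By convexity, $\E\e^{s\overline W/8}\le1$. So $\overline W\le8t/s=8(D+t)$ with probability at least $1-\e^{-t}$. On this event, \eqref{e:cover} and \eqref{e:length} give
\[
U([n])\le Knv+\frac{2l_J}{2^J}(K+12)(D+t)\le Knv+2(K+12)\frac{4(D+t)\Lambda+tJ}{\beta}.
\]
Both $\Lambda$ and $J/2$ are at most $\log(\e B\beta n)$, which proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:contr}}]
By Lemma \ref{l:MZ}, it suffices to treat the case where each $\varphi_i$ is the identity. Let $\mathbf G$ be a standard Gaussian vector in $\R^{d_2}$. Then $|\w|=\sqrt{\pi/2}\,\E|\langle\mathbf G,\w\rangle|$ for every $\w$. For $\BD\in\mathcal D$, the random vector $\bu=\BD^\T\mathbf G$ satisfies $\E\,\bu^\T\A\bu\le r^2$. Thus, for any $s>0$ and any values of the signs,
\[
\sqrt{\frac2\pi}\sum_i\xi_i|\w_i-\BD\x_i|\le sr^2+\E_{\mathbf G}\sup_{\bu\in\R^{d_1}}\Big\{\sum_i\xi_i\big|\langle\mathbf G,\w_i\rangle-\langle\bu,\x_i\rangle\big|-s\,\bu^\T\A\bu\Big\}.
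\]
The right side does not depend on $\BD$. Applying Lemma \ref{l:MZ} for fixed $\mathbf G$, we bound its expectation by
\[
sr^2+\E\sup_{\bu}\Big\{\Big\langle\bu,\sum_i\xi_i\x_i\Big\rangle-s\,\bu^\T\A\bu\Big\}=sr^2+\frac1{4s}\sum_i\x_i^\T\A^{-1}\x_i .
\]
It remains to minimize over $s$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:ell}}]
Let $m=\lfloor D/v\rfloor$ and $\mu=D/(2\lambda F)^2$. With independent copies $\X'_1,\dots,\X'_m$ of $\X$, define
\[
\A=\mu\I+\sum_{i=1}^m\X_i'(\X_i')^\T .
\]
Fix $\bt\in\BT$ and write $\BD=\BD_\bt$. Let $\mathcal H$ be the event that $|\BD\X_i'|\le1$ for all $i\le m$. By \eqref{e:var}, $\Prob(|\BD\X|>1)\le v\le1/2$, so
\[
\Prob(\mathcal H)\ge(1-v)^m\ge\e^{-2vm}\ge\e^{-2D}.
\]
Given $\mathcal H$, the $\X_i'$ are i.i.d.\ with the law $Q$ of $\X$ conditioned on $|\BD\X|\le1$. We write $\E_Q$ for expectation under this conditional law. For a function $\phi\ge0$ we have $Q\phi\le2\E\phi(\X)$, and if also $\phi\le1$, then $\E\phi(\X)\le v+Q\phi$. In particular, \eqref{e:var} and $\|\BD\|_{\rm F}\le2\lambda F$ give
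\begin{equation}\label{e:tr}
\E_Q\tr(\BD\A\BD^\T)\le\mu\|\BD\|_{\rm F}^2+2mv\le3D .
\end{equation}

To bound $\nu(\A)$, add an independent vector $\X'_{m+1}\sim Q$, and put
\[
\mathbf S=\sum_{i=1}^{m+1}\X_i'(\X_i')^\T,\qquad\mathbf N=\mathbf S(\mathbf S+\mu\I)^{-1},\qquad l=(\X'_{m+1})^\T\A^{-1}\X'_{m+1}.
\]
By the Sherman--Morrison formula,
\[
1\wedge l\le\frac{2l}{1+l}=2(\X'_{m+1})^\T(\mathbf S+\mu\I)^{-1}\X'_{m+1}.
\]
The $m+1$ vectors are exchangeable, so
\begin{equation}\label{e:loo}
\E_Q\,\nu(\A)\le v+\frac{2}{m+1}\E_Q\tr\mathbf N .
\end{equation}

Let $V$ be as in Assumption \ref{a:dim}. Let $V'$ be the span of $V$ and of those $\X_i'$ with $\dist(\X_i',V)^2>\mu$. We use $\mathbf N\preceq\I$ on $V'$ and $\mathbf N\preceq\mathbf S/\mu$ on its orthogonal complement, to get
\[
\tr\mathbf N\le\dim V'+\frac1\mu\sum_{i=1}^{m+1}\dist(\X_i',V')^2\le\dim V+\sum_{i=1}^{m+1}\Big(1\wedge\frac{\dist(\X_i',V)^2}{\mu}\Big).
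\]
Since $1\wedge x^2\le x^\alpha$ for $x\ge0$, Assumption \ref{a:dim} yields
\[
\E\Big[1\wedge\frac{\dist(\X,V)^2}{\mu}\Big]\le\Big(\frac{2\lambda F\|\dist(\X,V)\|_\alpha}{\sqrt D}\Big)^\alpha\le v .
\]
Hence $\E_Q\tr\mathbf N\le D+2(m+1)v$. As $m+1\ge D/v$, inequality \eqref{e:loo} gives $\E_Q\,\nu(\A)\le7v$.

By this bound, \eqref{e:tr} and Markov's inequality, the event $\{\bt\in\BT_\A,\ \nu(\A)\le28v\}$ has probability at least $1/2$ given $\mathcal H$. Its unconditional probability is at least $\e^{-2D}/2\ge\e^{-3D}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:iid}}]
Write $\Sigma_\bt=\sum_{i\le k}(Pf_\bt-f_\bt(\widetilde\Z_i))$. If $v>1/2$, then $\Sigma_\bt\le2k\le4kv$ and the claim is immediate. So let $v\le1/2$.

First fix a positive definite matrix $\A$ with $\nu(\A)\le28v$. Note that $\bt^*\in\BT_\A$, and put
\[
U_\A=\sup_{\bt\in\BT_\A}\Sigma_\bt,\qquad l_i=\widetilde\X_i^\T\A^{-1}\widetilde\X_i .
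\]
By symmetrization, $\E U_\A\le2\,\E\sup_{\bt\in\BT_\A}\sum_i\xi_if_\bt(\widetilde\Z_i)$. Condition on the $\widetilde\Z_i$. Each index with $l_i>1$ contributes at most $1$ to the last sum. To the other indices we apply Lemma \ref{l:contr}, with $\w_i=\lambda(\widetilde\Y_i-\bt^*\widetilde\X_i)$ and $r^2=12D$. Since $\E\sum_i(1\wedge l_i)=k\nu(\A)$, Jensen's inequality gives
\[
\E U_\A\le2k\nu(\A)+2\sqrt{6\pi Dk\nu(\A)}\le C(kv+D).
\]
By \eqref{e:var}, the functions $(Pf_\bt-f_\bt)/2$ are bounded by $1$ and have variance at most $v/4$. Lemma \ref{l:bousquet} with $s=1$ therefore shows that
\begin{equation}\label{e:fixedA}
\log\E\e^{U_\A/2}\le\tfrac12\E U_\A+(\e-2)\big(kv/4+\E U_\A\big)\le C(kv+D).
\end{equation}

Now let $\A$ be the random matrix of Lemma \ref{l:ell}, independent of the $\widetilde\Z_i$. The set $\BT_\A$ is relatively open in $\BT$. So $U_\A$ can be computed over a fixed countable dense subset of $\BT$, and it is jointly measurable. For every sample and every $\bt\in\BT$,
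\[
\e^{-3D}\e^{\Sigma_\bt/2}\le\E_\A\big[\mathbf 1\{\bt\in\BT_\A,\ \nu(\A)\le28v\}\,\e^{\Sigma_\bt/2}\big]\le\E_\A\big[\mathbf 1\{\nu(\A)\le28v\}\,\e^{U_\A/2}\big].
\]
The right side does not depend on $\bt$. Take the supremum over $\bt$, and then the expectation over the sample. Fubini's theorem and \eqref{e:fixedA} give
\[
\log\E\exp\Big\{\frac12\sup_{\bt\in\BT}\Sigma_\bt\Big\}\le3D+C(kv+D),
\]
which is \eqref{e:H}.
\end{proof}

\end{document}
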